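# A One-Step Contraction Proof of the Equivariant Strong Lottery Ticket Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferbach, Tsirigotis, Gidel and Bose showed that a random $G$-equivariant ReLU network can be pruned to approximate every $G$-equivariant target of a given shape, provided it is twice as deep and wider by a logarithmic factor. Their proof imports its probabilistic core, Lueker's theorem on random subset sums, whose known proofs use martingale concentration or a two-phase stopping-time analysis. We give a self-contained proof that needs neither. It rests on one inequality: each new random weight reduces the average distance from a target value to the nearest subset sum by a constant factor, in expectation. This inequality follows from a piecewise linear change of variables, and Markov's inequality does the rest. We obtain the full theorem, with an explicit constant.

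## 1 Introduction

Large neural networks are easy to fit but expensive to store and run, and pruning is a standard way to reduce the expense. How much can pruning achieve if the weights are never trained?

Following the lottery ticket experiments of Frankle and Carbin (2019), Ramanujan et al. (2020) found accurate subnetworks inside untrained random networks. The assertion that such subnetworks exist is the *strong lottery ticket hypothesis* (SLTH). Malach et al. (2020) proved it for dense networks with polynomial overparametrization, which Pensia et al. (2020) and Orseau et al. (2020) reduced to logarithmic. Convolutional networks were treated by da Cunha et al. (2022) and Burkholz (2022). Ferbach et al. (2023) then proved one theorem for general equivariant networks with a pointwise ReLU.

The network construction in that theorem is elementary. The logarithmic width comes from the theorem of Lueker (1998) that $O(\log(1/\eta))$ random numbers typically have a subset sum within $\eta$ of every point of an interval. Can the whole argument, including this step, be made short?

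**Present Work.** We prove the main result of Ferbach et al. (2023, Theorem 1) from first principles. Earlier proofs of the subset-sum step fix a tolerance and count the targets that are already approximated. We instead follow the *average distance* to the nearest subset sum. It contracts in expectation at a fixed rate from the first sample onward (Lemma 1), so the argument needs no phases, stopping times or concentration bounds. It also applies directly to the products of weights that occur in a network. The contraction lemma is our contribution. The pruning pattern is that of the earlier papers, and we verify it in full.

## 2 Background and Related Work

**Notation and Convention.** We write $[n]=\{0,\dots,n-1\}$ and $I=[-1,1]$, and logarithms are natural. The notation $|A|$ means cardinality for a finite set and Lebesgue measure for a Borel set of reals. Coordinatewise, $\sigma(x)=x^+=\max(x,0)$ and $x^-=\min(x,0)$. Thus $x=x^++x^-$, and for every scalar $\lambda$,

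$$\sigma(\lambda x)=\lambda^+x^++\lambda^-x^-. \tag{1}$$

**Equivariance.** A feature space $\mathbb F_i$ is $\mathbb R^{D_i}$ with a representation of a group $G$ that commutes with $\sigma$. Layer $i$ carries a stack $x=(x_p)_{p\in[n_i]}\in\mathbb F_i^{n_i}$. We fix a nonempty basis $\mathcal B_{i\to j}=\{b_k\}$ of the equivariant linear maps $\mathbb F_i\to\mathbb F_j$. An equivariant linear map between stacks has the form

$$(Wx)_r=\sum_{p}\sum_k \alpha_{p\to r,k}\,b_kx_p,$$

and we call the $\alpha_{p\to r,k}$ its *coefficients*. A mask $\mathbf S$ sets some coefficients to zero and gives a map $\mathbf S\odot W$, which is again equivariant. As in Ferbach et al. (2023), we assume that $\mathcal B_{i\to i}$ contains the identity, which we give index $0$.

We need only two properties of the norms: $\sigma$ is $1$-Lipschitz on each stack, and

$$\max_p\|x_p\|\le\|x\|\le\sum_p\|x_p\|.$$

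Both hold for the usual $\ell_p$ norms and for the maximum of blockwise $\ell_p$ norms. The first implies $\|x^\pm\|\le\|x\|$. Put

$$\|\mathcal B\|_{\rm op}=\max_{\|\alpha\|_\infty\le1}\Big\|\sum_k\alpha_kb_k\Big\|_{\rm op},\qquad N_i=n_in_{i+1}\max\big(|\mathcal B_{i\to i+1}|,\|\mathcal B_{i\to i+1}\|_{\rm op}\big).$$

**Related Work on Strong Lottery Tickets.** Pensia et al. (2020) introduced the reduction from pruning to random subset sums, including the separate treatment of positive and negative inputs. Burkholz (2022) developed such a construction for convolutions, and Ferbach et al. (2023) for equivariant bases. Lemma 3 below uses the construction of the last paper.

Lueker (1998) studies the fraction of targets within a fixed tolerance of a subset sum. He transforms this fraction nonlinearly and applies the Azuma–Hoeffding inequality. The simplest earlier proof known to us, and the closest to ours, is that of da Cunha et al. (2023). They follow the same fraction and stop when it reaches $1/2$. The first phase is handled by a reverse Markov inequality, domination by geometric variables and Hoeffding's inequality, and the second phase is estimated separately. Their argument treats uniform samples, so a further transfer step (Lueker, 1998, Corollary 3.3) is needed for products of weights. Kumar and Natale (2026) adapt the two phases to discrete weights. Chen and Teuscher (2026) use a similar coverage recursion to build a mesh for a beam search, whose remaining error they analyze under a mean-field assumption.

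We borrow three ideas. Revealing one sample at a time while integrating over targets is Lueker's approach. Combining an expected contraction with Markov's inequality is multiplicative drift analysis (see Doerr et al., 2012), and it also appears in the second phase of da Cunha et al. Moving points toward their nearest point in a set is a classical device in the study of parallel sets (compare Kneser, 1951, and Stachó, 1976). We have not seen the resulting contraction of the average distance in earlier work.

## 3 SLT for General Equivariant Nets

**Challenges in Simplifying the Proof.** Subset sums cannot be avoided. For the trivial group and a single scalar target weight, a pruned two-layer network evaluated at $x=1$ outputs a subset sum of products $\lambda_q^+\mu_q$. Any proof of the theorem must show that these sums are finely spaced.

The two phases of the earlier analysis come from the quantity being followed. If a fraction $v$ of the targets is covered, the guaranteed expected gain from a new sample is of order $v(1-v)$, which is small near both $0$ and $1$. For a finite set $\Sigma\subset\mathbb R$ we use instead

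$$\Phi(\Sigma)=\int_{-1}^1\operatorname{dist}(z,\Sigma)\,dz.$$

This is the uncovered length integrated over all tolerances, so it registers progress at whichever scale the current gaps have.

**Overparametrized Network Shape.** The target class $\mathcal F$ consists of the networks

$$f=W^f_{l-1}\circ\sigma\circ\cdots\circ\sigma\circ W^f_0$$

whose layers have coefficients in $I$ and satisfy $\|W_i^f\|_{\rm op}\le1$. The random network $h$ has two layers for each target layer, as in Table 1. All its coefficients are independent and uniform on $I$.

| Map | Basis | Coefficients |
|---|---|---|
| $W^f_i:\mathbb F_i^{n_i}\to\mathbb F_{i+1}^{n_{i+1}}$ | $\mathcal B_{i\to i+1}$ | $\alpha_{p\to r,k}$ |
| $W^h_{2i}:\mathbb F_i^{n_i}\to\mathbb F_i^{\tilde n_i}$ | $\mathcal B_{i\to i}$ | $\lambda_{p\to q,k}$ |
| $W^h_{2i+1}:\mathbb F_i^{\tilde n_i}\to\mathbb F_{i+1}^{n_{i+1}}$ | $\mathcal B_{i\to i+1}$ | $\mu_{q\to r,k}$ |

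*Table 1: The maps associated with layer $i$. The index $i$ is omitted from the coefficients.*

Given masks, the pruned blocks and the pruned network are

$$\hat h_i(x)=(\mathbf S_{2i+1}\odot W^h_{2i+1})\,\sigma\big((\mathbf S_{2i}\odot W^h_{2i})x\big),\qquad \hat h=\hat h_{l-1}\circ\sigma\circ\cdots\circ\sigma\circ\hat h_0 .$$

The network $\hat h$ is $G$-equivariant for every choice of masks.

### 3.1 Theoretical Results

Let $0<a<1$ and $c>0$. Call a real random variable $X$ *$(a,c)$-spread* if $\mathbb P(X\in A)\ge c|A|$ for every Borel set $A\subseteq[-2a,2a]$. Set

$$\gamma=ca^2(1-a).$$

> **Lemma 1 (Contraction).** If $\Sigma\subset\mathbb R$ is finite and contains $0$, and $X$ is $(a,c)$-spread, then
> $$\mathbb E\,\Phi\big(\Sigma\cup(\Sigma+X)\big)\le(1-\gamma)\,\Phi(\Sigma).$$

*Proof idea.* After the update, a target $z$ may use either its own distance to $\Sigma$ or that of $z-X$. We let $z-X$ range over the neighbors of $z$, each moved a fraction $a$ of the way to its nearest point of $\Sigma$. The move multiplies lengths by $1-a$ and distances to $\Sigma$ by at most $1-a$. Since being neighbors is a symmetric relation, the shorter distances give a net gain on average. The full proof is in §A.1.

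Iterating Lemma 1 gives a form of Lueker's theorem (§A.2).

> **Lemma 2 (Subset sums).** Let $X_1,\dots,X_m$ be independent and $(a,c)$-spread, and let $\eta>0$. With probability at least $1-2\eta^{-2}e^{-\gamma m}$, every $z\in I$ is within $\eta$ of a sum $\sum_{j\in J}X_j$ with $J\subseteq\{1,\dots,m\}$.

We next apply this to the coefficients of one layer.

> **Lemma 3 (One layer).** Let $m=\lfloor\tilde n_i/n_i\rfloor$ and $\eta>0$. With probability at least $1-4N_i\eta^{-2}e^{-3m/512}$, for every $W_i^f$ with coefficients in $I$ there are masks $\mathbf S_{2i},\mathbf S_{2i+1}$ such that
> $$\|\hat h_i(x)-W_i^fx\|\le2N_i\eta\,\|x\|\qquad\text{for all }x.$$

*Proof sketch.* The first mask makes $m$ randomly scaled copies of each input block. By (1), each effective coefficient on $x^+$ or $x^-$ is then a subset sum selected by the second mask, and Lemma 2 applies. The full proof is in §B.1.

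Composing the layers yields Theorem 1 of Ferbach et al. (2023), with an explicit value for its constant. The proof is in §B.2.

> **Theorem 1.** Let $\epsilon,\delta\in(0,\frac12]$, and suppose that for every $i\in[l]$,
> $$\tilde n_i\ge1540\,n_i\log\frac{n_in_{i+1}\max\big(|\mathcal B_{i\to i+1}|,\|\mathcal B_{i\to i+1}\|_{\rm op}\big)\,l}{\min(\epsilon,\delta)}.$$
> With probability at least $1-\delta$, for every $f\in\mathcal F$ there are masks $\mathbf S_0,\dots,\mathbf S_{2l-1}$ such that
> $$\max_{\|x\|\le1}\|\hat h(x)-f(x)\|\le\epsilon.$$

## 4 SLT for Specific Choices of $G$

The architecture enters Theorem 1 only through $N_i$, so the corollaries of Ferbach et al. (2023) follow by substitution. Table 2 quotes their bounds, which are not used in our proofs.

| Architecture | Bound on $\max(\lvert\mathcal B_{i\to i+1}\rvert,\lVert\mathcal B_{i\to i+1}\rVert_{\rm op})$ |
|---|---|
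| Dense network | $1$ |
| CNN on a $w\times w$ grid | $w^2$ |
| Steerable CNN, regular representation of a finite $G\le\mathrm O(2)$ | $w^2\lvert G\rvert^3$ |
| Permutation network, order-$k_i$ tensors on $n$ points | $\max(\mathrm{Bell}(k_i+k_{i+1}),\,n^{k_i}+1)$ |

*Table 2: Bounds in the $\ell_\infty$ norm for the bases chosen by Ferbach et al. (2023).*

## 5 Discussion

The equivariant SLTH follows from one change of variables, Markov's inequality and a union bound. Lemmas 1 and 2 do not involve networks, so they can replace Lueker's theorem in the dense and convolutional results as well. Other initializations, including Gaussian ones, change only the constant (§B.3).

We have not optimized that constant, and the proof gives no algorithm for the masks beyond solving the subset-sum instances. The lower bound of Ferbach et al. (2023, Theorem 2) is a separate counting argument, which we do not revisit.

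## A Proofs for the Subset Sum Problem

### A.1 Contraction of the Average Distance

*Proof of Lemma 1.* Write $d(u)=\operatorname{dist}(u,\Sigma)$. Let $\pi(u)$ be the point of $\Sigma$ nearest to $u$, taking the smaller one in a tie, and put

$$T(u)=(1-a)u+a\,\pi(u).$$

Since $\pi$ is a nondecreasing step function, $T$ is injective and piecewise affine with slope $1-a$. For $u\in I$ we have $d(u)\le1$ because $0\in\Sigma$. Hence

$$|T(u)-u|\le a,\qquad d(T(u))\le|T(u)-\pi(u)|=(1-a)\,d(u).$$

Fix $z\in I$ and let $I_z=I\cap[z-a,z+a]$. Adjoining $\Sigma+X$ to $\Sigma$ lowers the distance from $z$ by $(d(z)-d(z-X))^+$. The substitution $x=z-T(u)$ maps $I_z$ injectively into $[-2a,2a]$, so

$$
\begin{aligned}
\mathbb E\,\big(d(z)-d(z-X)\big)^+
&\ge c\int_{-2a}^{2a}\big(d(z)-d(z-x)\big)^+\,dx\\
&\ge c(1-a)\int_{I_z}\big(d(z)-(1-a)\,d(u)\big)\,du.
\end{aligned}
$$

Now integrate over $z\in I$. The region $\{(z,u)\in I^2:|z-u|\le a\}$ is symmetric, so $d(u)$ may be replaced by $d(z)$ in the double integral. Since $|I_z|\ge a$, we get

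$$\Phi(\Sigma)-\mathbb E\,\Phi\big(\Sigma\cup(\Sigma+X)\big)\ge c(1-a)\,a\int_I|I_z|\,d(z)\,dz\ge\gamma\,\Phi(\Sigma).\qquad\blacksquare$$

### A.2 From the Average Target to Every Target

*Proof of Lemma 2.* The subset sums of $X_1,\dots,X_j$ form the set $\Sigma_j=\Sigma_{j-1}\cup(\Sigma_{j-1}+X_j)$, where $\Sigma_0=\{0\}$ and $\Phi(\Sigma_0)=1$. Applying Lemma 1 conditionally on $X_1,\dots,X_{j-1}$ at each step gives

$$\mathbb E\,\Phi(\Sigma_m)\le e^{-\gamma m}.$$

Suppose that $\operatorname{dist}(z,\Sigma_m)>\eta$ for some $z\in I$. Then $|z|>\eta$, so the segment of length $\eta$ from $z$ toward $0$ lies in $I$. Its point at distance $t$ from $z$ is at distance at least $\eta-t$ from $\Sigma_m$. Therefore $\Phi(\Sigma_m)\ge\eta^2/2$. By Markov's inequality, this has probability at most $2\eta^{-2}e^{-\gamma m}$. $\blacksquare$

## B Proof of the Equivariant SLT Theorem

### B.1 Approximating One Layer

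*Proof of Lemma 3.* Choose disjoint sets $Q_p\subseteq[\tilde n_i]$ of size $m$, one for each $p\in[n_i]$. In $W^h_{2i}$, keep only the identity coefficients $\lambda_q:=\lambda_{p\to q,0}$ with $q\in Q_p$. By (1), the hidden block $q\in Q_p$ equals $\lambda_q^+x_p^++\lambda_q^-x_p^-$, and the remaining hidden blocks vanish.

Let $s_{q\to r,k}\in\{0,1\}$ be the entries of the second mask. Then $\hat h_i(x)=Ux^++Vx^-$, where the equivariant maps $U$ and $V$ have coefficients

$$u_{p\to r,k}=\sum_{q\in Q_p}s_{q\to r,k}\,\lambda_q^+\mu_{q\to r,k},\qquad v_{p\to r,k}=\sum_{q\in Q_p}s_{q\to r,k}\,\lambda_q^-\mu_{q\to r,k}. \tag{2}$$

Within each sum, the $m$ products $\lambda_q^\pm\mu_{q\to r,k}$ are independent. They are also $(\frac14,\frac18)$-spread. Indeed, $|\lambda_q^\pm|\ge\frac12$ with probability $\frac14$, and given any such value of $\lambda_q$, the product has density at least $\frac12$ on $[-\frac12,\frac12]$. So Lemma 2 applies with $\gamma=3/512$.

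There are at most $2N_i$ sums in (2). By a union bound, with probability at least $1-4N_i\eta^{-2}e^{-3m/512}$, each of them can be brought within $\eta$ of any point of $I$. This event does not depend on the target, and we work on it from now on.

A bit $s_{q\to r,k}$ affects at most one sum, because $q$ determines $p$ and at most one of $\lambda_q^+,\lambda_q^-$ is nonzero. Given $W_i^f$, we can therefore choose the bits so that all $u_{p\to r,k}$ and $v_{p\to r,k}$ are simultaneously within $\eta$ of $\alpha_{p\to r,k}$.

Each of the $n_in_{i+1}$ blocks of $U-W_i^f$ then has operator norm at most $\eta\|\mathcal B_{i\to i+1}\|_{\rm op}$. Summing over the blocks gives $\|U-W_i^f\|_{\rm op}\le N_i\eta$, and the same holds for $V$. Hence

$$\|\hat h_i(x)-W_i^fx\|=\big\|(U-W_i^f)x^++(V-W_i^f)x^-\big\|\le2N_i\eta\,\|x\|.\qquad\blacksquare$$

### B.2 Approximating the Whole Network

*Proof of Theorem 1.* Put $K_i=N_il/\min(\epsilon,\delta)$, so that $K_i\ge2$ and

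$$\lfloor\tilde n_i/n_i\rfloor\ge1540\log K_i-1\ge1536\log K_i.$$

Apply Lemma 3 to layer $i$ with $\eta=\epsilon/(4lN_i)$. Its failure probability is at most

$$\frac{64N_i^3l^2}{\epsilon^2}\,K_i^{-9}\le\frac\delta l\cdot64K_i^{-6}\le\frac\delta l.$$

Thus, with probability at least $1-\delta$, every $f\in\mathcal F$ admits masks such that

$$\|\hat h_i(y)-W_i^fy\|\le\frac{\epsilon}{2l}\|y\|\qquad\text{for all }i\in[l]\text{ and all }y.$$

Fix $x$ with $\|x\|\le1$ and set $x^{(0)}=y^{(0)}=x$. Define $x^{(i+1)}=\sigma(W_i^fx^{(i)})$ and $y^{(i+1)}=\sigma(\hat h_i(y^{(i)}))$, omitting $\sigma$ when $i=l-1$. Let $e_i=\|y^{(i)}-x^{(i)}\|$. Since $\sigma$ and $W_i^f$ are $1$-Lipschitz and fix $0$, we have $\|x^{(i)}\|\le1$ and

$$e_{i+1}\le\|\hat h_i(y^{(i)})-W_i^fy^{(i)}\|+e_i\le\frac{\epsilon}{2l}(1+e_i)+e_i.$$

Starting from $e_0=0$, induction gives $e_i\le i\epsilon/l\le1$ for all $i\le l$. In particular, $\|\hat h(x)-f(x)\|=e_l\le\epsilon$. $\blacksquare$

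### B.3 Other Initializations

Suppose the coefficients are independent and the law of each dominates $\beta$ times Lebesgue measure on $[-t,t]$, where $\beta>0$ and $0<t\le1$. For two such coefficients $\lambda,\mu$ and a Borel set $A\subseteq[-t^2/2,t^2/2]$,

$$\mathbb P(\lambda^\pm\mu\in A)\ge\int_{t/2}^t\beta\cdot\frac{\beta|A|}{s}\,ds\ge\frac{\beta^2}{2}|A|.$$

The products in (2) are therefore $(t^2/4,\beta^2/2)$-spread. The proofs above go through with the corresponding $\gamma$ in place of $3/512$, and Theorem 1 holds with $9/\gamma+4$ in place of $1540$.
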